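\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Sharp one-sided deviation inequalities under partial convexity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tanguy proved a sub-Gaussian lower tail for monotone functions with nonnegative second partial derivatives. We study what remains when these assumptions are relaxed. For a nondecreasing function of a standard Gaussian vector that is convex in each of $m$ blocks covering the coordinates, the worst lower tail at $t$ standard deviations is $\exp(-\Theta(t^{2/\tau}(\log t)^{1-1/\tau}))$. Here $\tau$ is the fractional covering number of the blocks, and the constants depend only on $m$. If in Tanguy's class the direction of monotonicity may vary with the coordinate, the Gaussian rate $t^2$ drops to $t\sqrt{\log t}$, and no i.i.d.\ product measure with finite nonzero variance does better. Without monotonicity the tails are polynomial. We find the optimal dimension-free Gaussian exponent for convexity along a finite symmetric family of convex cones and its Cartesian powers. For functions convex in each of $m\geq2$ independent log-concave vectors, the worst tail has exact order $(t\log t)^{-2m/(m-1)}$.
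\end{abstract}

\section{Introduction}

We begin with some known facts on lower tails at the scale of the standard deviation. Call $f\in L^2(\mu)$ \emph{normalized} if $\E_\mu[f]=0$ and $\Var_\mu(f)\leq1$. Chebyshev's inequality then gives $\mu(f\leq-t)\leq t^{-2}$. Under the standard Gaussian measure $\gamma_n$, concentration of measure gives a much faster decay, but at the scale of the Lipschitz constant, which may be far larger than the standard deviation (cf.\ \cite{Chatt}). Paouris and Valettas \cite{PV} found that convexity closes this gap on the lower side. The constant below is due to Chen \cite{Chen}; see \cite{Val,HTW} for other sharp forms.

\begin{thm}[Paouris--Valettas, Chen]
If $f:\R^n\to\R$ is convex and normalized under $\gamma_n$, then $\gamma_n(f\leq-t)\leq e^{-t^2/2}$ for all $t\geq0$.
\end{thm}

For general log-concave measures the lower tail of a convex function is exponential \cite{PV2}. Tanguy \cite{Tan} replaced convexity by sign conditions. He considered the class $\mathcal F_+$ of monotone $C^2$ functions with $\partial^2_{ik}f\geq0$ for all $i,k$. For hypercontractive product measures whose potentials have second derivatives bounded below, he proved
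\begin{equation}\label{eq.tanguy}
\mu\big(f-\E_\mu[f]\leq-t\big)\leq\exp\Big(-\frac{ct^2}{\|\nabla f\|_\phi^2}\Big),\qquad f\in\mathcal F_+,\quad t\geq0.
\end{equation}
Here $\|\nabla f\|_\phi^2$ is Talagrand's Orlicz quantity, which is at most a constant times $\E_\mu[|\nabla f|^2]$. When $\mu=\gamma_n$ it may be replaced by $\Var_{\gamma_n}(f)$.

The proof of \eqref{eq.tanguy} relies on Harris's inequality. It needs the sign of every entry of the Hessian, and it needs $f$ to be monotone in the \emph{same} direction in all coordinates. This note asks how far these assumptions can be weakened. We construct examples showing what is lost, and we prove matching upper bounds.

\medskip
We now describe the setting. A continuous $f:\R^n\to\R$ is \emph{convex along} a set $D\subset\R^n$ if $s\mapsto f(x+sv)$ is convex on $\R$ for all $x\in\R^n$ and $v\in D$ (cf.\ \cite{MP}). For $S\subset[n]=\{1,\ldots,n\}$, let $\R^S$ be the space of vectors supported in $S$, and $\R^S_+$ the cone of its nonnegative vectors. Thus $f$ is convex along $\R_+^S$ if it is convex in the block $(x_i)_{i\in S}$, and also if $\partial^2_{ik}f\geq0$ for all $i,k\in S$.

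If $S_1,\ldots,S_m$ cover $[n]$, their \emph{fractional covering number} is
\begin{equation}\label{eq.tau}
\tau=\min\Big\{\sum_{j=1}^m w_j\ ;\ w_j\geq0,\ \sum_{j:\,i\in S_j}w_j\geq1\ \text{for all } i\Big\}\in[1,m].
\end{equation}
A partition into $m$ nonempty blocks has $\tau=m$. Set
\[
\omega_\tau(t)=t^{2/\tau}(\log t)^{1-1/\tau}.
\]
Our main result is the following.

\begin{thm}\label{thm.mono}
Let $S_1,\ldots,S_m$ cover $[n]$, with fractional covering number $\tau$. There are $c,C>0$, depending only on $m$, such that for every $t\geq2$ the following holds.
\begin{enumerate}
\item[(i)] If $f$ is normalized under $\gamma_n$, nondecreasing, and convex along each $\R_+^{S_j}$, then
\[
\gamma_n(f\leq-t)\leq e^{-c\,\omega_\tau(t)}.
\]
\item[(ii)] There is a smooth, normalized, nondecreasing $f$, convex along each $\R^{S_j}$, with $\E_{\gamma_n}[|\nabla f|^2]\leq1$ and
\[
\gamma_n(f\leq-t)\geq e^{-C\omega_\tau(t)}.
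\]
\end{enumerate}
\end{thm}

For $\tau=1$ this contains, up to constants, the Gaussian case of Tanguy's theorem. Fractional values do occur. If the blocks are the edges of a pentagon, the rate is $t^{4/5}(\log t)^{3/5}$.

Without monotonicity, the coordinates play no special role in Gauss space, and we can treat arbitrary cones. For closed convex cones $K_1,\ldots,K_m$ in $\R^n$, set
\begin{equation}\label{eq.theta}
\theta=\min_{w}\ \max_{|x|=1}\ \sum_{j=1}^m w_j\,\dist(x,K_j)^2\in[0,1],
\end{equation}
where $w$ runs over probability vectors. Since $\dist(\cdot,K_j)^2$ is $2$-homogeneous, the Cartesian powers $K_1^N,\ldots,K_m^N\subset\R^{nN}$ have the same $\theta$. The family is \emph{symmetric} if it contains $-K_j$ for each $j$. Adding these cones does not change the class of functions convex along the family.

\begin{thm}\label{thm.cones}
Assume that $0<\theta<1$, and let $t\geq2$.
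\begin{enumerate}
\item[(i)] If $f$ is normalized under $\gamma_n$ and convex along each $K_j$, then
\[
\gamma_n(f\leq-t)\leq C(t\log t)^{-2/\theta},
\]
where $C$ depends only on $m$ and $\theta$.
\item[(ii)] If the family is symmetric and $N=m+1$, there is a normalized $f$ on $\R^{nN}$, convex along each $K_j^N$, with
\[
\gamma_{nN}(f\leq-t)\geq c\,t^{-2/\theta}(\log t)^{-C'},
\]
where $c,C'>0$ depend only on $n$, $m$ and $\theta$.
\end{enumerate}
\end{thm}

Passing to a power in (ii) is necessary in general. The two half-lines of $\R$ have $\theta=1/2$, and yet a function convex along them is convex. For disjoint blocks we also obtain the exact power of the logarithm, for all log-concave measures. Call a probability measure $\nu$ on $\R$ \emph{standardized} if it has mean $0$ and variance $1$.

\begin{thm}\label{thm.lc}
Let $m\geq2$. There are $c,C>0$, depending only on $m$, such that for every $t\geq2$ the following holds.
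\begin{enumerate}
\item[(i)] Let $\mu=\mu_1\otimes\cdots\otimes\mu_m$, with $\mu_j$ a log-concave probability measure on $\R^{n_j}$. If $f$ is continuous, normalized, and convex in each of its $m$ vector variables, then
\[
\mu(f\leq-t)\leq C(t\log t)^{-2m/(m-1)}.
\]
\item[(ii)] For every standardized $\nu$, there are $N$ and a smooth $f$ on $(\R^N)^m$, normalized under $\nu^{\otimes Nm}$ and convex in each vector variable, with
\[
\nu^{\otimes Nm}(f\leq-t)\geq c(t\log t)^{-2m/(m-1)}.
\]
\end{enumerate}
\end{thm}

These results give the exact cost of three relaxations of $\mathcal F_+$.

\begin{cor}\label{cor}
Let $t\geq2$ and let $\nu$ be standardized. Let $\Delta_\nu(t)$ be the supremum of $\nu^{\otimes n}(f\leq-t)$ over all $n$ and all normalized $f\in C^2(\R^n)$ in one of the following classes.
\begin{enumerate}
\item[(a)] $\partial^2_{ik}f\geq0$ for all $i,k$, and each $\partial_if$ has a constant sign, which may depend on $i$. Then
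\[
e^{-Ct\sqrt{\log t}}\leq\Delta_{\gamma_1}(t)\leq e^{-ct\sqrt{\log t}}.
\]
\item[(b)] $f$ is nondecreasing, and $[n]$ splits into $m$ groups with $\partial^2_{ik}f\geq0$ whenever $i,k$ lie in the same group. Then
\[
e^{-C\omega_m(t)}\leq\Delta_{\gamma_1}(t)\leq e^{-c\,\omega_m(t)}.
\]
\item[(c)] $\partial^2_{ik}f\geq0$ for all $i,k$. Then
\[
c(t\log t)^{-4}\leq\Delta_{\gamma_1}(t)\leq C(t\log t)^{-4}.
\]
\end{enumerate}
The constants are universal in (a) and (c), and depend only on $m$ in (b). The three lower bounds hold for every standardized $\nu$. In (a) and (b) they are attained by functions with $\E[|\nabla f|^2]\leq1$.
\end{cor}

\begin{rem}
\begin{enumerate}
\item By the last assertion, \eqref{eq.tanguy} has no dimension-free extension to class (a), or to class (b) with $m\geq2$, for any i.i.d.\ measure in Tanguy's framework. This remains so if $\|\nabla f\|^2_\phi$ is replaced by $\E_\mu[|\nabla f|^2]$. For class (a) and the Gaussian measure, the failure already occurs on $\R^2$.
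\item The subspaces $K_j=\R^{S_j}$ have $\theta=1-1/\tau$. So for functions convex in each block, with $\tau>1$, dropping monotonicity turns the rate of Theorem \ref{thm.mono} into the power $t^{-2\tau/(\tau-1)}$, up to logarithms.
\item A self-dual cone and its opposite have $\theta=1/2$. Examples are the orthant, the Lorentz cone and the cone of positive semidefinite matrices.
\end{enumerate}
\end{rem}

Several ideas come from earlier work. The Gaussian upper bounds use F\"ollmer's drift \cite{Fol}. Lehec \cite{Leh} projected this drift on subspaces to prove the Brascamp--Lieb inequality. Eldan and Lee \cite{EL} perturbed it by a factor close to one to study level sets, and Chen \cite{Chen} combined a stochastic control formula with convexity. Theorem \ref{thm.lc} uses the log-concavity of the distribution function of a convex function, as in \cite{PV2}. The examples for Theorems \ref{thm.cones} and \ref{thm.lc} cut a polynomial along some of its sign components, in the manner of \v Sver\'ak \cite{Sve}.

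\medskip
The tools are collected in Section \ref{s.tools}. Sections \ref{s.mono}, \ref{s.cones} and \ref{s.lc} prove the three theorems, and Section \ref{s.cor} proves the corollary. Section \ref{s.ext} discusses extensions and what is left open.

Throughout, $c$ and $C$ are positive constants that depend only on the parameters allowed in the statement being proved. We write $s_\pm=\max(\pm s,0)$, $\one=(1,\ldots,1)$ and $\bar\Phi(s)=\gamma_1([s,\infty))$. Since $\mu(f\leq-t)$ is nonincreasing in $t$, examples are only needed for large $t$.

\section{Tools}\label{s.tools}

\subsection{Drifts}

Let $B$ be a standard Brownian motion in $\R^n$ on a filtered probability space. A \emph{drift} is a progressively measurable process $v$ with $\int_0^1|v_s|^2ds<\infty$ almost surely. Set
\[
X^v=B_1+\int_0^1v_s\,ds,\qquad \ell(v)=\int_0^1v_s\cdot dB_s+\frac12\int_0^1|v_s|^2ds.
\]

\begin{lem}\label{lem.girsanov}
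For every drift $v$ and every Borel function $h\geq0$,
\begin{equation}\label{eq.gir1}
\E\big[h(X^v)e^{-\ell(v)}\big]\leq\E_{\gamma_n}[h].
\end{equation}
If moreover $\int_0^1|v_s|^2ds\leq R^2$ almost surely, then
\begin{equation}\label{eq.gir2}
\E\big[h(X^v)\big]\leq e^{R^2/2}\|h\|_{L^2(\gamma_n)}.
\end{equation}
\end{lem}

\begin{proof}
If $\int_0^1|v_s|^2ds$ is bounded, Girsanov's theorem gives equality in \eqref{eq.gir1}. In general, stop $v$ when this integral reaches $k$. The stopped drift agrees with $v$ on events that increase to the whole space as $k\to\infty$, and \eqref{eq.gir1} follows. For \eqref{eq.gir2}, combine the Cauchy--Schwarz inequality, \eqref{eq.gir1} for $h^2$, and $\E[e^{\ell(v)}]\leq e^{R^2}$.
\end{proof}

The next lemma is a form of F\"ollmer's construction (cf.\ \cite{Fol,Leh}).

\begin{lem}\label{lem.follmer}
Let $A$ be a Borel set with $\gamma_n(A)=P>0$. On a suitable probability space there is a drift $u$ such that
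\[
\p(X^u\in A)\geq\frac9{10},\qquad \ell(u)\leq\log\frac1P\ \ \text{a.s.},\qquad \E\int_0^1|u_s|^2ds\leq2\log\frac1P.
\]
\end{lem}

\begin{proof}
The density $g=\frac{9}{10P}1_A+\frac1{10}$ takes values in $[\frac1{10},\frac1P]$. Let $Z$ be the coordinate process on Wiener space. The martingale $\E[g(Z_1)|\mathcal F_s]$ is bounded above and away from zero. It\^o's representation theorem therefore gives a square integrable drift $u$ with
\[
g(Z_1)=\exp\Big(\int_0^1u_s\cdot dZ_s-\frac12\int_0^1|u_s|^2ds\Big).
\]
Let $\p$ have density $g(Z_1)$ with respect to Wiener measure. Under $\p$, the process $B_s=Z_s-\int_0^su_r\,dr$ is a Brownian motion and $X^u=Z_1$ has law $g\,d\gamma_n$. Moreover $\ell(u)=\log g(X^u)\leq\log(1/P)$. Taking the expectation of this inequality gives the last claim.
\end{proof}

\subsection{Iteration}

\begin{lem}\label{lem.iter}
Let $\beta,C_0>0$ and $t_0\geq4$. Suppose that $F:[2,\infty)\to[0,1]$ satisfies
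\[
F(t)\leq\max\big\{4^{-\beta}F(t/2),\ C_0(t\log t)^{-\beta}\big\},\qquad t\geq t_0.
\]
Then $F(t)\leq\max\{C_0,(t_0\log t_0)^\beta\}\,(t\log t)^{-\beta}$ for all $t\geq2$.
\end{lem}

\begin{proof}
The bound is clear on $[2,t_0]$. It extends to $[2,2^kt_0]$ by induction on $k$, because $t\log t\leq4\cdot\frac t2\log\frac t2$ for $t\geq4$.
\end{proof}

\subsection{From Gaussian examples to product measures}

\begin{lem}\label{lem.clt}
Let $f:\R^k\to\R$ be continuous, with $|f(x)|\leq M\prod_i(1+|x_i|)$ for some $M$. Assume that
\begin{equation}\label{eq.strict}
\Var_{\gamma_k}(f)<1,\qquad \gamma_k\big(f<\E_{\gamma_k}[f]-t\big)>\eta.
\end{equation}
Let $\nu$ be standardized. There are a smooth compactly supported probability density $\rho$ and an integer $N$ such that
\[
\tilde f=(f*\rho)(\Sigma_1,\ldots,\Sigma_k),\qquad\Sigma_i=\frac1{\sqrt N}\sum_{l=1}^Nx_{i,l},
\]
satisfies both inequalities \eqref{eq.strict} under $\nu^{\otimes kN}$. If $f$ is Lipschitz and $\E_{\gamma_k}[|\nabla f|^2]<1$, we may also require $\E[|\nabla\tilde f|^2]<1$. For $\nu=\gamma_1$ one may take $N=1$.
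\end{lem}

\begin{proof}
As the support of $\rho$ shrinks to $0$, the function $f*\rho$ converges to $f$ locally uniformly and in $L^2(\gamma_k)$. In the Lipschitz case its gradient converges boundedly almost everywhere. So the strict inequalities hold for $f*\rho$ with a suitable $\rho$, which we fix.

Now let $N\to\infty$ and apply the central limit theorem. The $\Sigma_i$ are independent and their squares are uniformly integrable, so $\prod_i(1+|\Sigma_i|)^2$ is uniformly integrable. Hence the mean and variance of $\tilde f$ converge to those of $f*\rho$. The second inequality in \eqref{eq.strict} persists by the portmanteau theorem for open sets. Finally $|\nabla\tilde f|^2=|\nabla(f*\rho)|^2(\Sigma)$, and in the Lipschitz case this is a bounded continuous function of $\Sigma$.
\end{proof}

The passage from $f$ to $\tilde f$ preserves the signs of first and second derivatives, understood for $f$ in the sense of distributions. It also turns convexity along $\R^S$ into convexity along $\R^{S\times[N]}$.

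\section{Monotone functions -- Proof of Theorem \ref{thm.mono}}\label{s.mono}

\subsection{The upper bound}

Let $P=\gamma_n(f\leq-t)$, which we may assume positive, and put $a=\sqrt{\log(1/P)}$. Since $P\leq t^{-2}\leq1/4$, it suffices to treat $t\geq t_0(m)$. We may then assume that $a\geq e^m$.

Take the drift of Lemma \ref{lem.follmer} for $A=\{f\leq-t\}$, and stop it when $\int|u_s|^2ds$ reaches $16a^2$. By Markov's inequality this happens with probability at most $1/8$. We thus have a drift $u$ with
\[
\int_0^1|u_s|^2ds\leq16a^2,\qquad\p\big(f(X^u)\leq-t\big)\geq\frac34.
\]
Let $\xi_i=\frac1{4a}\int_0^1(u_{s,i})_-\,ds\geq0$, and define the random function
\[
\varphi(y)=-f\big(B_1-(y_i\xi_i)_{i\leq n}\big),\qquad y\in\R^n.
\]
It is nondecreasing, and concave along each $\R_+^{S_j}$. We have $\E[\varphi(0)]=0$ and, by \eqref{eq.gir2},
\begin{equation}\label{eq.phi}
\E|\varphi(y)|\leq e^{\|y\|_\infty^2/2}\qquad\text{for each fixed }y.
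\end{equation}
Since $X^u\geq B_1-4a\xi$ coordinatewise, $\varphi(4a\one)\geq t$ with probability at least $3/4$.

Let $w$ be optimal in \eqref{eq.tau}, labelled so that $w_1\geq1/m$. Set
\[
b=\sqrt{\frac{\log a}{m}},\qquad L=1+\frac{4a}b,\qquad\psi(y)=\varphi(by-b\one)-\varphi(-b\one).
\]
Then $1\leq b\leq\sqrt a$, so that $\sqrt a\leq L\leq5a/b$ and
\begin{equation}\label{eq.b}
e^{b^2/2}=a^{1/(2m)}\leq L^{w_1}.
\end{equation}

The function $\psi$ is nonnegative and nondecreasing on $\R_+^n$. Fix $y\in\R^n_+$ and $j$, and multiply the coordinates of $y$ in $S_j$ by $\lambda$. The resulting value of $\psi$ is a concave nonnegative function of $\lambda\geq0$. So for $\lambda\geq1$ this operation multiplies $\psi$ by at most $\lambda$.

Let $y^*$ be equal to $L^{w_1}$ on $S_1$ and to $1$ elsewhere. Starting from $y^*$, multiply the coordinates in $S_j$ by $L^{w_j}$, successively for $j=2,\ldots,m$. By \eqref{eq.tau}, all coordinates of the final point are at least $L$. Hence
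\begin{equation}\label{eq.dilate}
\psi(L\one)\leq L^{\tau-w_1}\psi(y^*).
\end{equation}

The first block is treated differently, and this produces the logarithm. With $R=b(L^{w_1}-1)$, we have $\psi(y^*)=\varphi(R1_{S_1})-\varphi(-b\one)$. Concavity in the direction $1_{S_1}$ gives
\[
\varphi(R1_{S_1})\leq(1+R)\varphi(0)-R\varphi(-1_{S_1}).
\]
By \eqref{eq.phi} and \eqref{eq.b}, $\E[\psi(y^*)]\leq2R+e^{b^2/2}\leq3bL^{w_1}$. Since $\varphi(4a\one)=\psi(L\one)+\varphi(-b\one)$, it follows from \eqref{eq.dilate} that
\[
\frac34\,t\leq\E\big[\varphi(4a\one)_+\big]\leq3bL^\tau+e^{b^2/2}\leq4bL^\tau.
\]
Therefore
\[
t\leq6\,(5a)^\tau b^{1-\tau}.
\]
In particular $t\leq(30a)^m$, so $b^2\geq c\log t$ for $t\geq t_0(m)$. We conclude that
\[
a^2\geq c\,t^{2/\tau}b^{2-2/\tau}\geq c\,\omega_\tau(t).
\]
This proves (i).\qed

\subsection{The example}\label{s.ex1}

By linear programming duality, there are $z_i\geq0$ with
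\begin{equation}\label{eq.dual}
\sum_{i\in S_j}z_i\leq1\quad\text{for all }j,\qquad\sum_{i=1}^nz_i=\tau.
\end{equation}
Choosing a vertex of the feasible polytope, we may assume that $I=\{i\,;\,z_i>0\}$ has at most $m$ elements. Our function will depend only on the coordinates in $I$.

Let $L\geq7$ and $M=L^\tau$. On the cube $[1,L]^I$, the function $h(y)=\prod_{i\in I}y_i^{z_i}$ satisfies $0\leq\partial_ih\leq M$. By \eqref{eq.dual}, it is concave in the variables of each block $S_j$. Let $\pi$ be the nearest point projection of $\R^I$ onto the cube, and set
\begin{equation}\label{eq.H}
H(y)=h(\pi y)-M\sum_{i\in I}(1-y_i)_+,\qquad y\in\R^I.
\end{equation}
This function is Lipschitz and nondecreasing.

It is also concave in each block. Indeed, let $S=S_j\cap I$ and fix the coordinates outside $S$. Up to an additive constant, $H(y)$ equals
\[
\max_{y'\in[1,L]^S}\Big\{h\big(y',(\pi y)_{I\setminus S}\big)-M\sum_{i\in S}(y_i'-y_i)_+\Big\}.
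\]
To see this, note that the expression in braces is nondecreasing in $y_i'$ for $y_i'\leq y_i$ and nonincreasing for $y'_i\geq y_i$. So the maximum is reached at $y'=(\pi y)_S$. The expression is jointly concave in $(y',y_S)$, and hence its maximum is concave in $y_S$.

Now let
\[
b=2\sqrt{\log M},\qquad f(x)=-H(2\cdot\one-x/b).
\]
Then $f$ is nondecreasing and convex along each $\R^{S_j}$. We have $|\partial_if|\leq M/b$ almost everywhere, and $|\partial_if|\leq3^\tau/b$ on the set $\{\max_{i\in I}|x_i|<b\}$. The complement of this set has measure at most $me^{-b^2/2}=mM^{-2}$. By the Gaussian Poincar\'e inequality,
\[
\Var_{\gamma_n}(f)\leq\E_{\gamma_n}[|\nabla f|^2]\leq\frac{m(9^m+m)}{b^2}<\frac{C_1^2}{b^2}
\]
for some $C_1=C_1(m)$. Also $-f(x)\leq\prod_{i\in I}(2+|x_i|)^{z_i}$, so that $\E_{\gamma_n}[f]\geq-3^\tau>-M/2$.

On the set $\{x_i<-bL\text{ for all }i\in I\}$ we have $f=-M$. This set has measure at least $\bar\Phi(bL)^m>e^{-2mb^2L^2}$. Hence $bf/C_1$ satisfies \eqref{eq.strict} with
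\[
t=\frac{bL^\tau}{2C_1},\qquad\eta=e^{-2mb^2L^2}.
\]
As $L$ varies, $t$ takes all large values. Moreover $b^2\leq C\log t$, and
\[
b^2L^2\leq Ct^{2/\tau}b^{2-2/\tau}\leq C\omega_\tau(t).
\]
Smoothing by Lemma \ref{lem.clt} and subtracting the mean proves (ii).\qed

\section{Convexity along cones -- Proof of Theorem \ref{thm.cones}}\label{s.cones}

\subsection{The upper bound}

Let $p_j$ be the nearest point projection onto $K_j$, and $r_j(x)=x-p_j(x)$. Recall that $p_j(x)$ and $r_j(x)$ are orthogonal, and that $|r_j|^2=\dist(\cdot,K_j)^2$ is convex with gradient $2r_j$. Let $w$ be optimal in \eqref{eq.theta}, and set
\[
Q(x)=\theta|x|^2-\sum_jw_j|r_j(x)|^2\geq0,\qquad z(x)=\theta x-\sum_jw_jr_j(x)=\frac12\nabla Q(x).
\]
Since $Q-\theta|\cdot|^2$ is concave,
\[
0\leq Q(x-z(x))\leq Q(x)-2|z(x)|^2+\theta|z(x)|^2,
\]
and therefore
\begin{equation}\label{eq.z}
|z(x)|^2\leq Q(x).
\end{equation}

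Put $F(t)=\gamma_n(f\leq-t)$ and $\beta=2/\theta$. We check the hypothesis of Lemma \ref{lem.iter}. So fix a large $t$, and assume that $P=F(t)>0$ and $F(t/2)\leq4^\beta P$. Write $\Lambda=\log(1/P)\geq2\log t$, and let $u$ be the drift of Lemma \ref{lem.follmer} for $\{f\leq-t\}$.

\medskip\noindent\emph{Choice of a cone.} By \eqref{eq.z},
\[
\theta\ell(u)-\sum_jw_j\ell(r_j(u))=\int_0^1z(u_s)\cdot dB_s+\frac12\int_0^1Q(u_s)\,ds\geq\ell(z(u)).
\]
By \eqref{eq.gir1} with $h=1$, we have $\p(\ell(z(u))<-3)\leq e^{-3}$. Thus, with probability at least $1/2$, both $f(X^u)\leq-t$ and $\min_j\ell(r_j(u))\leq\theta\Lambda+3$ hold. Hence there is a fixed index $j$ for which, with $p=p_j(u)$ and $r=r_j(u)$, the event
\[
\Omega=\big\{f(X^u)\leq-t,\ \ell(r)\leq\theta\Lambda+3\big\}
\]
has probability at least $1/(2m)$.

\medskip\noindent\emph{A small step along the cone.} Define $D>0$ by $e^34^\beta e^{-(1-\theta)D}=1/(4m)$, and let $\delta=D/\Lambda$. For $t\geq t_0(m,\theta)$ we have $\delta\leq1/4$. Consider the drift $v=r+(1-\delta)p$. By orthogonality,
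\[
\ell(v)=\ell(r)+\ell((1-\delta)p)\leq\ell(r)+(1-\delta)\ell(p)=\delta\ell(r)+(1-\delta)\ell(u).
\]
On $\Omega$ this is at most $\Lambda-(1-\theta)D+3$. So \eqref{eq.gir1} gives
\begin{equation}\label{eq.step}
\p\big(\Omega\cap\{f(X^v)\leq-t/2\}\big)\leq e^3e^{-(1-\theta)D}\,\frac{F(t/2)}P\leq\frac1{4m}.
\end{equation}

\medskip\noindent\emph{Extrapolation.} We have $X^u-X^r=\int_0^1p_s\,ds\in K_j$ and $X^v=(1-\delta)X^u+\delta X^r$. Convexity along $K_j$ yields
\[
f(X^v)\leq(1-\delta)f(X^u)+\delta f(X^r).
\]
On $\Omega$, the inequality $f(X^v)>-t/2$ therefore forces $f(X^r)>t/(4\delta)$. By \eqref{eq.step}, \eqref{eq.gir1} and Chebyshev's inequality,
\[
\frac1{4m}\leq\p\Big(\Omega\cap\Big\{f(X^r)>\frac t{4\delta}\Big\}\Big)\leq e^3P^{-\theta}\Big(\frac{4\delta}t\Big)^2\leq e^3P^{-\theta}\Big(\frac{2D}{t\log t}\Big)^2.
\]
Thus $P\leq C_0(t\log t)^{-\beta}$, and Lemma \ref{lem.iter} proves (i).\qed

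\subsection{The example}

\begin{prop}\label{prop.cone}
Let $e\in\R^d$ be a unit vector, let $0<\theta<1$, and set
\[
D_e=\{v\in\R^d\ ;\ (v\cdot e)^2\leq(1-\theta)|v|^2\}.
\]
For every $t\geq2$ there is a normalized $f$, convex along $D_e$, with $\gamma_d(f\leq-t)\geq c\,t^{-2/\theta}(\log t)^{-C}$. The constants depend only on $d$ and $\theta$.
\end{prop}

\begin{proof}
The quadratic form $q(y)=(1-\theta)|y|^2-(y\cdot e)^2$ is convex along $D_e$. The set $\{q<0\}$ is the disjoint union of the open cones
\[
\Gamma=\{y\ ;\ y\cdot e>\sqrt{1-\theta}\,|y|\}\qquad\text{and}\qquad-\Gamma.
\]
Let $g=0$ on $-\Gamma$ and $g=q$ elsewhere. This function is continuous. On a line with direction in $D_e$, the set $\{q<0\}$ is an interval, so the line meets at most one of the two cones. On that line $g$ equals either $q$ or $q_+$. Hence $g$ is convex along $D_e$.

For $a\geq1$, let $f(x)=g(x-ae)$. The ball of center $ae$ and radius $a\sqrt\theta$ lies in $\Gamma$, so $f(x)=0$ when $|x|<a\sqrt\theta$. Since $|f(x)|\leq(|x|+a)^2$,
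\[
\E_{\gamma_d}[f^2]\leq s^2,\qquad\text{where}\quad s^2=Ca^{d+2}e^{-\theta a^2/2}.
\]
Next, $g\leq-\theta/2$ on a ball of center $e$ and some radius $\rho=\rho(\theta)\leq1$. By homogeneity, $f\leq-\theta/(2a^2)$ on the ball of center $(a+1/a)e$ and radius $\rho/a$. This ball has measure at least $ca^{-d}e^{-a^2/2}$.

For large $a$ we have $|\E_{\gamma_d}[f]|\leq s\leq\theta/(4a^2)$. On the last ball, the normalized function $(f-\E_{\gamma_d}[f])/s$ is then at most $-t$, where $t=\theta/(4a^2s)$. As $a$ varies, $t$ takes all large values. Finally $a^2\leq C\log t$ and $e^{-a^2/2}=(C't\,a^{3+d/2})^{-2/\theta}$ for a constant $C'$, which gives the claim.
\end{proof}

We deduce Theorem \ref{thm.cones} (ii). Let $\mathcal C\subset\R^m$ be the convex hull of the compact set $\{(\dist(x,K_j)^2)_{j\leq m}\,;\,|x|=1\}$. By the minimax theorem, $\theta=\max_{y\in\mathcal C}\min_jy_j$. By Carath\'eodory's theorem, there are unit vectors $x_1,\ldots,x_N$, with $N=m+1$, and a probability vector $(\lambda_k)$ such that
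\[
\sum_{k=1}^N\lambda_k\,\dist(x_k,K_j)^2\geq\theta\qquad\text{for all }j.
\]
The unit vector $e=(\sqrt{\lambda_k}\,x_k)_{k\leq N}$ thus satisfies $\dist(e,K_j^N)^2\geq\theta$. This implies $v\cdot e\leq\sqrt{1-\theta}\,|v|$ for all $v\in K_j^N$. The family is symmetric, so the same holds for $-v$. Hence $K_j^N\subset D_e$ for all $j$, and Proposition \ref{prop.cone} applies.\qed

\begin{rem}
For the subspaces $\R^{S_j}$ no power is needed. One takes $e_i=\sqrt{z_i/\tau}$, with $z$ as in \eqref{eq.dual}.
\end{rem}

\section{Log-concave measures -- Proof of Theorem \ref{thm.lc}}\label{s.lc}

\subsection{The upper bound}

We use the functional Loomis--Whitney inequality (cf.\ \cite{Fin}). It states that if $g_j\geq0$ does not depend on the $j$-th variable, then
\begin{equation}\label{eq.lw}
\E_\mu\Big[\prod_{j=1}^mg_j^{1/(m-1)}\Big]\leq\prod_{j=1}^m\E_\mu[g_j]^{1/(m-1)}.
\end{equation}

Put $F(t)=\mu(f\leq-t)$ and $\beta=2m/(m-1)$. As before, fix a large $t$, and assume that $P=F(t)>0$ and $F(t/2)\leq4^\beta P$. Let
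\[
G_j(s)=\mu_j\{x_j\ ;\ f(x)\leq s\},\qquad g_j=G_j(-t),\qquad M=4^{\beta+1}m.
\]
The quantities $G_j(s)$ and $g_j$ are functions of the variables other than $x_j$. Since $f$ is convex in $x_j$ and $\mu_j$ is log-concave, $s\mapsto G_j(s)$ is log-concave.

We remove two parts of the set $\{f\leq-t\}$. First, for each $j$,
\[
\mu\big(f\leq-t,\ G_j(-t/2)>Mg_j\big)=\E_\mu\big[g_j1_{\{G_j(-t/2)>Mg_j\}}\big]\leq\frac{F(t/2)}M\leq\frac P{4m}.
\]
Second, $\E_\mu[g_j]=P$. So \eqref{eq.lw} and Markov's inequality give
\[
\mu\Big(\prod_jg_j>4^{m-1}P\Big)\leq\frac P4.
\]
What remains has measure at least $P/2$, and on it $\min_jg_j\leq4P^{1/m}$. Hence, for some $j$, the set
\[
E=\big\{0<g_j\leq4P^{1/m},\ G_j(-t/2)\leq Mg_j\big\}
\]
satisfies $\E_\mu[g_j1_E]\geq P/(2m)$. In particular $\mu(E)\geq P^{1-1/m}/(8m)$.

Let $k=\log(1/P)/(2m\log M)$. Since $P\leq t^{-2}$, we have $k\geq c\log t$. For $t\geq t_0(m)$ we also have $k\geq4$ and $4P^{1/(2m)}\leq1/2$. On $E$, log-concavity then yields
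\[
G_j(kt/4)\leq G_j(-t+kt/2)\leq g_jM^k\leq4P^{1/(2m)}\leq\frac12.
\]
As $E$ does not depend on $x_j$, it follows that
\[
\frac{P^{1-1/m}}{16m}\leq\mu\Big(f>\frac{kt}4\Big)\leq\frac{16}{k^2t^2}\leq\frac C{(t\log t)^2}.
\]
Lemma \ref{lem.iter} proves (i).\qed

\subsection{The example}\label{s.ex3}

For $a\geq1$ and $x\in\R^m$, write $y_i=x_i-a$ and set
\[
f(x)=-\prod_{i=1}^m(y_i)_++\sum_{i=1}^m(y_i)_-\prod_{k\neq i}(y_k)_+.
\]
As a function of one variable $y_i$, this has the form $-\alpha y_i+\alpha'(y_i)_+$ with $\alpha,\alpha'\geq0$. So $f$ is convex in each variable.

Let $\varepsilon=\bar\Phi(a)$. From $\bar\Phi(a+s)\leq\varepsilon e^{-as}$ for $s\geq0$ we get $\E[(y_1)_+^2]\leq2\varepsilon/a^2$. The $m+1$ terms of $f$ have disjoint supports, and $\E[y_1^2]=1+a^2$. Hence
\[
\E_{\gamma_m}[f^2]\leq m(1+a^2)\Big(\frac{2\varepsilon}{a^2}\Big)^{m-1}<s^2,\qquad\text{where}\quad s=C_2\,a^{2-m}\varepsilon^{(m-1)/2}
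\]
and $C_2=C_2(m)$. Also $\E_{\gamma_m}[f]>0$, because $\E[(y_1)_-]>\E[(y_1)_+]$.

On the set $\{y_i>1/a\text{ for all }i\}$ we have $f<-a^{-m}$. This set has measure $\bar\Phi(a+1/a)^m>c\,\varepsilon^m$. So $f/s$ satisfies \eqref{eq.strict} with
\[
t=\frac{\varepsilon^{-(m-1)/2}}{C_2a^2},\qquad\eta=c\,\varepsilon^m=c\,(C_2ta^2)^{-2m/(m-1)}.
\]
Again $t$ takes all large values, and $\varepsilon\leq e^{-a^2/2}$ gives $a^2\leq C\log t$. Lemma \ref{lem.clt} proves (ii).\qed

\section{Sign conditions -- Proof of Corollary \ref{cor}}\label{s.cor}

We start with the upper bounds. Case (b) is Theorem \ref{thm.mono} (i) for a partition. In case (a), change the sign of the coordinates in which $f$ is not nondecreasing. The new function is nondecreasing and satisfies the assumption of (b) with at most two groups. Case (c) is Theorem \ref{thm.cones} (i) for the cones $\R^n_+$ and $-\R^n_+$, which have $\theta=1/2$.

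For the lower bound in (b), take the example of Section \ref{s.ex1} with $n=m$ and $S_j=\{j\}$, so that all $z_i$ equal $1$. Then apply Lemma \ref{lem.clt}, the groups being $\{j\}\times[N]$.

For (a), take the same example with $m=2$. In \eqref{eq.H}, the term $h(\pi y)$ is then a product of a nondecreasing function of $y_1$ and a nondecreasing function of $y_2$. So $\partial^2_{12}f\leq0$ in the sense of distributions. The function $f(x_1,-x_2)$ has the same Gaussian law as $f$ and has nonnegative second derivatives. It is nondecreasing in $x_1$ and nonincreasing in $x_2$. We apply Lemma \ref{lem.clt} to it. In both (a) and (b), the lemma also preserves the bound on the gradient.

For (c), take the example of Section \ref{s.ex3} with $m=2$. It reads $f=-y_1y_2+(y_1)_-(y_2)_-$, so that
\[
\partial^2_{12}f=-1+1_{\{y_1<0,\ y_2<0\}}\leq0.
\]
We apply Lemma \ref{lem.clt} to $f(x_1,-x_2)$ once more.\qed

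\section{Potential extensions}\label{s.ext}

We first record three direct consequences of the proofs.

\emph{Sign patterns.} Let $G$ be a perfect graph on $[n]$ with independence number $m$. Consider nondecreasing $C^2$ functions with $\partial^2_{ii}f\geq0$ for all $i$ and $\partial^2_{ik}f\geq0$ on the edges of $G$. The vertices split into $m$ cliques \cite{Lov}, and the example for Corollary \ref{cor} (b) can be placed on an independent set of size $m$. So the Gaussian rate for this class is exactly $\omega_m(t)$, up to constants depending on $m$.

\emph{The exponential measure.} This case is discussed in \cite{Tan}, and it can be reached by a change of variables, in the spirit of \cite{PV,Val}. The map $T=-\log\bar\Phi$ is convex and increasing, and it sends $\gamma_1$ to the exponential law. If $f\in C^2$ is nondecreasing and convex along $\R_+^S$, the chain rule shows that $f(T(x_1),\ldots,T(x_n))$ is too. Hence Theorem \ref{thm.mono} (i) holds for $C^2$ functions under the product exponential measure, and the rate in Corollary \ref{cor} (b) is exact for it.

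\emph{Rank-one convex functions.} A function of a $d\times N$ matrix, with $N\geq d\geq2$, that is convex along the matrices of rank one is convex in each row. If the rows are independent and log-concave, its lower tail is therefore at most $C(t\log t)^{-2d/(d-1)}$, with $C$ independent of $N$. For Gaussian entries the exponent is optimal. This follows from Proposition \ref{prop.cone} with $e=(I_d\ \ 0)/\sqrt d$ and $\theta=1-1/d$.

\medskip
The logarithm in Theorem \ref{thm.mono} (i) depends on the measure having enough room on the right. Let the coordinates have the law of $-|Z|$, with $Z$ standard Gaussian, which is strongly log-concave on a half-line. Then the function $-H(\one-x)$, with $H$ from \eqref{eq.H}, has second moment bounded uniformly in $L$. It equals $-L^\tau$ with probability at least $e^{-CL^2}$. So for this measure no rate better than $t^{2/\tau}$ is possible.

Three questions are not settled here. We do not know the exact power of the logarithm in Theorem \ref{thm.cones} for a general family of cones. We have not determined the rate for the sign pattern of an arbitrary graph. Finally, we have not proved upper bounds in Corollary \ref{cor} for all the hypercontractive measures of \cite{Tan}.

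\end{document}
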